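# A Short Proof of Younes' Theorem on the EM Gibbsian Algorithm for Imperfectly Observed Gibbs Fields.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Younes' theorem on the local consistency and local convergence of Chalmond's EM Gibbsian algorithm. One finite volume inequality lets us treat the estimating function as a single ergodic average with values in a space of $C^1$ functions.

## 1 Introduction.

The subject of this paper is parameter estimation for a Markov random field of which only one component is observed. The maximization step of the EM algorithm is rarely tractable for such a field, and Chalmond's EM Gibbsian (EMG) algorithm ([4]) applies it to Besag's pseudo likelihood ([2]) instead. The fixed points then solve a moment equation, to which consistency theorems for maximum likelihood, such as [5], do not apply.

Younes ([16], proposition 2) proved, under Dobrushin's condition for the hidden field given the observations and conditions on two matrices $W_1,W_2$, that this equation has a locally unique, consistent solution which attracts the algorithm. His is the only proof we know. It uses four properties of the infinite volume conditional fields: uniqueness, behavior under translations, decay of correlations, and identification with the true conditional law. It then treats separately the limits of two derivatives, their continuity, and the limit of the equation at the true parameter, before applying the inverse mapping theorem. Some of these steps are only stated, and the last also requires uniform convergence of the derivatives.

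We replace these steps by one inequality and one passage to the limit. The contribution of a site is regarded as a $C^1$ function of the parameters. Inequality (9) says that this function forgets the volume and the boundary condition exponentially fast. Averaging it gives all the limits, their continuity and their uniformity at once. No theorem on infinite volume conditional fields is needed, and the only substantial result we quote is the scalar ergodic theorem.

The devices we use are classical; what we contribute is the shorter route. The coupling argument is Dobrushin's ([6], see also [7]). Decay of correlations and differentiability under his condition are studied in [10] and [11]. The closest method is the one used for hidden Markov chains in [1], [3] and especially [8], where forgetting yields uniformly Cauchy increments and two bounds on a covariance are played against each other. Averages in a Banach space go back to Mourier ([13]), and ergodic averages of a converging sequence of functions to Maker ([12]). The adapted norm in the last step comes from the usual proof of Ostrowski's theorem (see [14]).

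Section 2 describes the model and section 3 the algorithm. The results, their proofs and some comments are in section 4.

## 2 Model.

The setting is that of [16]. Each site $s\in\mathbf Z^d$ carries a hidden spin $x_s$ in a finite set $F^h$ and an observation $y_s$ in a measurable space $F^o$. Both spaces have a reference measure. We write $z=(x,y)$, $(T_sz)_t=z_{s+t}$, $|s|=\max_i|s_i|$ and $B_r=\{s:|s|\le r\}$. Vectors have the Euclidean norm and matrices the operator norm.

For each finite $C\subset\mathbf Z^d$, let $h_C$ be a measurable $\mathbf R^\nu$-valued function of $z_C$. We assume that $h_{C+s}=h_C\circ T_s$, and that $h_C=0$ when the diameter of $C$ exceeds an integer $\gamma\ge1$. Put

$$H_D=\sum_{C\cap D\neq\emptyset}h_C,\qquad H_s=H_{\{s\}},\qquad K_s=\sum_{C\ni s}\frac{h_C}{|C|}.$$

Under a Gibbs field with parameter $\theta$, the conditional density of $z_D$ given $z_{D^c}$ is proportional to $\exp(-\langle\theta,H_D\rangle)$ for every finite $D$. The parameter ranges over an open set $\Theta\subset\mathbf R^\nu$ on which the normalizing constants are finite. By Hölder's inequality we may take $\Theta$ convex. The true law $\pi_{\theta_*}$ is a stationary ergodic Gibbs field, with expectation $E_*$. It need not be the only Gibbs field with parameter $\theta_*$.

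Given $y$ and a hidden boundary condition $x$, the approximate conditional law in a finite set $\Lambda$ is carried by the configurations $\xi$ equal to $x$ outside $\Lambda$, and has density

$$\pi^y_{\theta,\Lambda}(\xi\,|\,x)\propto\exp(-\langle\theta,H_\Lambda(\xi,y)\rangle).\tag{1}$$

This is formula (11) of [16]. We denote its expectation by $E^y_{\theta,\Lambda}f(x)$, or simply $E_\Lambda f$, and its covariance by $\operatorname{cov}_\Lambda$. Directly from the definitions,

$$E_\Lambda E_\Delta=E_\Lambda\quad(\Delta\subset\Lambda),\qquad E_\Lambda(f\circ T_s)=(E_{\Lambda-s}f)\circ T_s,\qquad E_*[E^y_{\theta_*,\Lambda}f(x)]=E_*f.\tag{2}$$

For $s\in D$, let $r_s$ be the largest integer $r$ such that $s+B_r\subset D$. A sequence of finite sets $D$ is a Van Hove sequence if, for each $r$, the proportion of sites with $r_s\le r$ tends to $0$.

We use the ergodic theorem in the following form ([15]; [9], appendix 14.A). *For every real integrable $f$, the average*

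$$m_D(f)=\frac1{|D|}\sum_{s\in D}f\circ T_s$$

*tends to $E_*f$ in $L^1$ along every Van Hove sequence, and almost surely along every sequence of cubes increasing to $\mathbf Z^d$.*

Limits in $D$ are taken along any fixed Van Hove sequence for which the almost sure statement holds, for instance any sequence of cubes increasing to $\mathbf Z^d$. Arbitrary Van Hove sequences are treated at the end of section 4.

## 3 The EM Gibbsian algorithm.

### 3.1 Pseudo likelihood.

Let $\hat H_s(\tau)$ and $v_s(\tau)$ be the mean and the covariance matrix of $H_s$ under the law of $z_s$ given the other sites, with parameter $\tau$. Put $u_s(\tau)=\hat H_s(\tau)-H_s$. The log pseudo likelihood $p_D(\tau)=\sum_{s\in D}\log\pi_\tau(z_s|z_t,\ t\ne s)$ satisfies

$$p_D'=\sum_{s\in D}u_s,\qquad u_s'=-v_s.$$

In particular it is concave. The functions $u_s$, $v_s$ and $K_s$ involve only sites of $s+B_\gamma$. Under the true law, $u_0(\theta_*)$ has conditional mean zero given the sites other than $0$.

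### 3.2 The iteration.

Fix a boundary condition $x'$, which may vary with $D$. The EMG algorithm takes for $\theta_{n+1}$ the maximizer of $\tau\mapsto E^y_{\theta_n,D}[p_D(\tau)](x')$. As in the theorem of [16], these expectations are computed exactly. With

$$\phi_D(\theta,\tau)=\frac1{|D|}E^y_{\theta,D}[p_D'(\tau)](x'),$$

a step consists in solving $\phi_D(\theta_n,\theta_{n+1})=0$, and the estimating equation is

$$\phi_D(\theta,\theta)=0.\tag{3}$$

For a finite $\Lambda\ni0$, let $e_\Lambda(x,y)$ be the function $(\theta,\tau)\mapsto E^y_{\theta,\Lambda}[u_0(\tau)](x)$. By (2),

$$\phi_D=\frac1{|D|}\sum_{s\in D}e_{D-s}(T_sx',T_sy).\tag{4}$$

Differentiating the finite sum that defines $e_\Lambda$ gives

$$\partial_\tau e_\Lambda=-E_\Lambda v_0(\tau),\qquad \partial_\theta e_\Lambda=-\operatorname{cov}_\Lambda(u_0(\tau),H_\Lambda)=-\sum_{t\in\mathbf Z^d}\operatorname{cov}_\Lambda(u_0(\tau),K_t).\tag{5}$$

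For the last equality, note that $H_\Lambda-\sum_{t\in\Lambda+B_\gamma}K_t$ does not depend on the spins in $\Lambda$, and neither do the remaining $K_t$.

## 4 Asymptotic results and comments on the EM Gibbsian algorithm.

Let $\mathcal V\subset\Theta$ be a closed ball centered at $\theta_*$, and let $\mathcal V'$ be any compact convex set with $\mathcal V\subset\mathcal V'\subset\Theta$. Denote by $\mathcal B$ the separable Banach space of $C^1$ maps from $\mathcal V\times\mathcal V'$ to $\mathbf R^\nu$, with norm

$$\|f\|=\sup|f|+\sup|\partial_\theta f|+\sup|\partial_\tau f|.$$

Let $c_{st}(\theta,y)$ be the largest total variation distance between the laws of the spin at $s$ under $\pi^y_{\theta,\{s\}}$, for two boundary conditions differing only at $t$. It vanishes if $t=s$ or $|t-s|>\gamma$. We assume Dobrushin's condition: there is $c\in(0,1)$ such that, for almost all $y$,

$$\sum_tc_{st}(\theta,y)\le c\qquad(s\in\mathbf Z^d,\ \theta\in\mathcal V).\tag{D}$$

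Taking $c$ independent of $y$ is no restriction, since $\sup_s\sum_tc_{st}$ is translation invariant, hence almost surely constant. Constants are taken uniform in $\theta$ in [16] as well. For bounded $h_C$ this is automatic after shrinking $\mathcal V$, because the $c_{st}$ are then Lipschitz in $\theta$, uniformly in $y$.

Integrability is left implicit in [16], whose estimates use supremum norms. We make it explicit in a form that allows unbounded observations: there is $M(y)\ge1$ with $E_*M^2<\infty$ such that, for all $x$ and all $\tau\in\mathcal V'$,

$$|K_0|\le M,\qquad|u_0(\tau)|\le M,\qquad|v_0(\tau)|\le M^2.\tag{M}$$

This holds automatically when the $h_C$ are bounded, in particular when $F^o$ is finite. It also holds for Gaussian noise (see the last comment below).

Put $M_t=M(T_ty)$, $\rho=c^{1/\gamma}$ and $\lambda=\rho^{1/3}$. The letter $A$ denotes constants depending only on $d,\gamma,c$. The following three facts hold for almost all $y$, for all $(\theta,\tau)\in\mathcal V\times\mathcal V'$, all integers $r\ge0$ and all finite sets $\Lambda,\Lambda'$ containing $0$.

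**i)** *Let $f$ involve only the hidden spins in a finite set $S$, with $|f|\le m$ for the given $y$. If $x=x'$ on $B_r\setminus\Lambda$, then*

$$|E_\Lambda f(x)-E_\Lambda f(x')|\le2m\sum_{s\in S}\rho^{\,r-|s|}.\tag{6}$$

*If $\Lambda,\Lambda'\supset B_r$, the same bound holds for $|E_\Lambda f(x)-E_{\Lambda'}f(x')|$, whatever $x$ and $x'$.*

The two laws in (6) have finite support, so there is a coupling $(\xi,\xi')$ of them minimizing $\sum_{s\in\Lambda}q_s$, where $q_s=P(\xi_s\ne\xi_s')$. For $s\in\Lambda$, redraw $(\xi_s,\xi'_s)$ from a maximal coupling of the two one site conditional laws. This preserves both marginals and every $q_t$ with $t\ne s$. By the triangle inequality for total variation, the new value of $q_s$ is at most $\sum_tc_{st}q_t$. Minimality therefore gives

$$q_s\le c\max_{|t-s|\le\gamma}q_t.$$

This also holds on $B_r\setminus\Lambda$, where $q_s=0$. Starting from $s\in B_r$, it can be iterated $\lfloor(r-|s|)/\gamma\rfloor+1$ times. Hence $q_s\le\rho^{r-|s|}$, a bound which is trivial outside $B_r$, and (6) follows. For the second assertion, both expectations are averages of values of $E_{B_r}f$ by (2), and (6) applies to any two of these values.

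In particular $E_{B_r}f(x)$ has a limit $E^y_\theta f$ independent of $x$. We write $\operatorname{cov}^y_\theta$ for the corresponding covariance. This agrees with the notation of [16], since the mean of $f$ under any field with conditional laws (1) is also an average of values of $E_{B_r}f$.

**ii)** *For every $t$ and every boundary condition,*

$$|\operatorname{cov}_\Lambda(u_0,K_t)|\le AM_0M_t\,\rho^{|t|}.\tag{7}$$

This is clear if $|t|\le\gamma$. Otherwise put $r=|t|-\gamma-1$ and $\Delta=\Lambda\cap B_r$. Since $K_t$ involves no spin of $\Delta$, the covariance equals $\operatorname{cov}_\Lambda(E_\Delta u_0,K_t)$. The configurations charged by (1) all agree on $B_r\setminus\Delta$. By (6), $E_\Delta u_0$ varies over them by at most $AM_0\rho^{|t|}$, which gives (7).

**iii)** *For a suitable $A$, the integrable function*

$$G(y)=A\sum_t\lambda^{|t|}M_0M_t\tag{8}$$

*satisfies $\|e_\Lambda(x,y)\|\le G(y)$ and, for all $x,x'$,*

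$$\|e_\Lambda(x,y)-e_{\Lambda'}(x',y)\|\le G(y)\,\lambda^r\qquad\text{if }\Lambda,\Lambda'\supset B_r.\tag{9}$$

Integrability follows from $E_*[M_0M_t]\le E_*M^2$, and the first bound from (5), (7) and (M). In (9), the values and the $\tau$-derivatives differ by at most $AM_0^2\rho^r$, by i).

For the $\theta$-derivatives, compare the terms of index $t$ in (5). By ii), they differ by at most $AM_0M_t\rho^{|t|}$. By i), applied to $u_0$, $K_t$ and $u_0K_t^{\mathsf T}$, they also differ by at most $AM_0M_t\rho^{r-|t|}$. Now

$$\min(\rho^{|t|},\rho^{r-|t|})\le(\rho^{|t|})^{2/3}(\rho^{r-|t|})^{1/3}=\lambda^{r+|t|},$$

and summing over $t$ proves (9).

By (9), $e_{B_r}(x,y)$ converges in $\mathcal B$ to a limit $e(y)$ independent of $x$, with $\|e\|\le G$. This limit is measurable, since point evaluations generate the Borel sets of $\mathcal B$. We can therefore define $\phi=E_*e\in\mathcal B$.

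**Proposition 1** *Assume that $\pi_{\theta_*}$ is ergodic and that (D) and (M) hold.*

*a) For almost all $y$, $\|\phi_D-\phi\|\to0$, uniformly in the boundary condition $x'$.*

*b) We have $\phi(\theta_*,\theta_*)=0$, and*

$$\partial_\tau\phi=-E_*\{E^y_\theta v_0(\tau)\},\qquad\partial_\theta\phi=\sum_tE_*\{\operatorname{cov}^y_\theta[H_0-\hat H_0(\tau),K_t]\}.$$

To prove a), fix $\varepsilon>0$. Since $\mathcal B$ is separable and $G$ is integrable, we can choose a measurable function $g(y)$ taking finitely many values in $\mathcal B$, and a number $N>0$, such that

$$R=\|e-g\|+(G-N)^+$$

has expectation at most $\varepsilon$. By (9), the term of index $s$ in (4) is within $G(T_sy)\lambda^{r_s}$ of $e(T_sy)$, hence within $N\lambda^{r_s}+R(T_sy)$ of $g(T_sy)$. Thus

$$\sup_{x'}\|\phi_D-\phi\|\le\frac N{|D|}\sum_{s\in D}\lambda^{r_s}+m_D(R)+\|m_D(g)-E_*g\|+\varepsilon.\tag{10}$$

The first term tends to $0$ by the Van Hove property. The scalar ergodic theorem, applied to $R$ and to the indicators of the level sets of $g$, shows that the upper limit of the right side is almost surely at most $2\varepsilon$. Now let $\varepsilon$ tend to $0$ along a sequence.

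To prove b), take the true hidden field as boundary condition. By (2),

$$E_*[e_{B_r}(x,y)](\theta_*,\theta_*)=E_*u_0(\theta_*)=0.$$

Let $r\to\infty$ in this identity, and in the expectation of (5) with $\Lambda=B_r$. Dominated convergence applies by (M) and (7). ⋄

The matrices of [16] are therefore

$$W_1=-\partial_\tau\phi(\theta_*,\theta_*),\qquad W_2=\partial_\theta\phi(\theta_*,\theta_*).$$

We can now state and prove Younes' theorem, under the hypotheses of proposition 1.

**Proposition 2** *The following holds for almost all $y$ and any choice of boundary conditions, with neighborhoods that depend on neither.*

*a) If $W_1-W_2$ is invertible, there is a neighborhood $U$ of $\theta_*$ in which, for all large $D$, equation (3) has exactly one solution $\hat\theta_D$. Moreover $\hat\theta_D\to\theta_*$.*

*b) If $W_1$ is invertible and $W_1^{-1}W_2$ has spectral radius less than $1$, then a) applies, and there is a neighborhood $U'$ of $\theta_*$ such that, for all large $D$, the EMG algorithm started anywhere in $U'$ is well defined and converges geometrically to $\hat\theta_D$.*

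To prove a), note that the solutions of (3) are the fixed points of

$$\Phi_D(\theta)=\theta+(W_1-W_2)^{-1}\phi_D(\theta,\theta).$$

By proposition 1, $\Phi_D$ converges in $C^1$ to a nonrandom map $\Phi$ with $\Phi(\theta_*)=\theta_*$ and $\Phi'(\theta_*)=0$. Choose a closed ball $U\subset\mathcal V$, with center $\theta_*$ and radius $\delta>0$, on which $|\Phi'|\le1/4$. For large $D$ we have $|\Phi_D'|\le1/2$ on $U$ and $|\Phi_D(\theta_*)-\theta_*|\le\delta/2$. So $\Phi_D$ is a contraction of $U$ into itself, and its unique fixed point satisfies

$$|\hat\theta_D-\theta_*|\le2|\Phi_D(\theta_*)-\theta_*|\to0.$$

To prove b), note first that $W_1-W_2=W_1(I-W_1^{-1}W_2)$ is invertible. Choose $k<1$ and a norm on $\mathbf R^\nu$ for which $|W_1^{-1}W_2|<k$. We use this norm for the rest of the proof, with the maximum norm on pairs. The maps

$$\Psi_D(\theta,\tau)=\tau+W_1^{-1}\phi_D(\theta,\tau)$$

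converge in $C^1$ to a nonrandom map $\Psi$ with $\Psi(\theta_*,\theta_*)=\theta_*$, whose derivative at that point is $(a,b)\mapsto W_1^{-1}W_2a$. Choose a closed ball $U'\subset U$, with center $\theta_*$ and radius $\delta'>0$, such that $|\Psi'|<k$ on $U'\times U'$. For large $D$, the map $\Psi_D$ is $k$-Lipschitz on $U'\times U'$ and $|\Psi_D(\theta_*,\theta_*)-\theta_*|<(1-k)\delta'$. It then sends $U'\times U'$ into the interior of $U'$.

For each $\theta\in U'$, the contraction $\Psi_D(\theta,\cdot)$ has a unique fixed point $\eta(\theta)$ in $U'$, and this point is interior. The zeros of $\phi_D(\theta,\cdot)$ in $\Theta$ are the maximizers of a concave function, so they form a convex set. Since $\eta(\theta)$ is isolated in this set, it is the only maximizer. Thus $\eta$ is the EMG step. Finally,

$$|\eta(\theta)-\eta(\theta')|\le k\max\{|\theta-\theta'|,\ |\eta(\theta)-\eta(\theta')|\},$$

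which forces $|\eta(\theta)-\eta(\theta')|\le k|\theta-\theta'|$. So $\eta$ is a contraction of $U'$ into itself. Its fixed point solves (3), hence equals $\hat\theta_D$, and $|\theta_n-\hat\theta_D|\le k^n|\theta_0-\hat\theta_D|$. ⋄

We end with some comments, none of which is used in the proofs above.

1) *The limits of [16].* Proposition 1 of [16] is the pointwise convergence of the two partial derivatives of $\phi_D$, and is contained in ours. The terms $K_t$ with $t\notin D$ are omitted there. By (7) they contribute at most $|D|^{-1}\sum_{s\in D}G(T_sy)\lambda^{r_s}$, which tends to $0$ as in (10).

Pointwise convergence alone would not give proposition 2. If $b$ is smooth, supported in $[1,3]$, and $b(2)=2$, then $f_n(\theta)=\theta-b(n\theta)/n$ and $f_n'$ converge pointwise to $\theta$ and $1$. Yet $f_n$ vanishes at both $0$ and $2/n$.

2) *Arbitrary Van Hove sequences.* Taking expectations in (10) gives $E_*\sup_{x'}\|\phi_D-\phi\|\to0$ along every Van Hove sequence. The contraction arguments only require $\|\phi_D-\phi\|$ to be below a fixed threshold. So local uniqueness and convergence of the algorithm hold with probability tending to $1$, and $\hat\theta_D\to\theta_*$ in probability.

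For the almost sure statement, some restriction on the sequence, such as the increasing cubes proposed in [16], is necessary. Take $F^h$ reduced to a point, $F^o=\{-1,1\}$, $h_{\{s\}}=y_s$ as the only interaction, and $\theta_*=0$. Then $W_1=1$, $W_2=0$, and (3) reads $\tanh\theta=-|D|^{-1}\sum_{s\in D}y_s$. Take disjoint cubes $D_n$, $n\ge2$, with $|D_n|\to\infty$ and $|D_n|\le\log_2n$. By the second Borel–Cantelli lemma, infinitely many of them contain only $+1$'s, and for these (3) has no solution.

3) *Observed boundary values.* If the $h_C$ are bounded and (D) holds for every $y$, the observations outside $D$ may also be replaced by arbitrary values. Indeed $G$ can then be taken constant, and $e_{B_r}$ involves $y$ only on $B_{r+\gamma}$. By iii), the term of index $s$ in (4) changes by at most $2G\lambda^{r_s-\gamma}$, whose average tends to $0$.

4) *Examples.* Consider a nearest neighbor Ising field with coupling $\beta$, observed through independent Bernoulli noise or Gaussian noise in its natural parameters. The observations act on the hidden spins as an external field, so $c_{st}\le\tanh|\beta|$ for neighbors, and (D) holds if $2d\tanh|\beta|<1$ on $\mathcal V$. In (M) one can take $M$ constant for Bernoulli noise, and a multiple of $1+y_0^2$ for Gaussian noise. As in [16], the conditions on $W_1$ and $W_2$ have to be checked for each model.
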